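# Minimax Error of Byzantine-Robust Distributed Learning With Unequal Local Datasets and Any Number of Attackers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Lai showed that a server holding a small trusted dataset can run distributed gradient descent with any number of Byzantine workers, whose datasets may have different sizes. We determine how accurate any method can be in this model. Against $p$ attackers who see all the data, we prove a lower bound for every protocol, every dimension $d$ and every list of dataset sizes. We also give a voting rule, which takes time exponential in $d$, that meets the bound up to a universal constant. The guarantee covers smooth strongly convex problems with large enough local datasets, local curvature close to that of the population, and symmetric sub-exponential gradient noise. Without symmetry it loses the square root of a logarithm. For $p\le d$, the optimal error is that of an attack-free system without its $2p$ largest workers. For $p>d$ the loss can be far greater: with enough workers and power-law sizes of exponent between 1 and 2, it amounts to the largest $p^2/d$ workers. For Gaussian mean estimation, hiding the trusted data replaces $2p$ by a number between $p$ and $(1+\epsilon)p$, up to a dimension-free additive term and constants depending on $\epsilon$.**

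***Index Terms*—Byzantine attacker, distributed gradient descent, minimax lower bound, unequal sample sizes.**

## I. Introduction

In distributed learning, a server fits a model to data stored at many workers. Some workers may be compromised, and a single false gradient can ruin an average. Rules that compare the workers with one another solve this problem when most workers are honest [2], [3], [4]. Cao and Lai [1] removed the need for an honest majority by giving the server a small trusted dataset. Their model also allows each worker $j$ its own sample size $n_j$, and their algorithm weights the accepted gradients in proportion to these sizes. They give no lower bound. Since attackers will target the workers that hold the most data, it is not clear how much of the data can be used at all.

Existing lower bounds cover other cases. For $m$ workers with $n$ samples each and $p$ attackers, Yin *et al.* [4] prove a bound of order $\sqrt{d/(mn)}+p/(m\sqrt n)$, building on the two-point argument of Chen *et al.* [5]. Peng and Neykov [6] treat identically distributed Gaussian observations up to the breakdown point. Charikar *et al.* [7] introduce learning with a few verified samples. Liu *et al.* [8] give upper and lower bounds in that model for equal workers, bounded covariance and a hidden trusted set. Chaudhuri *et al.* [9] let the corruption probability vary across samples.

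For unequal sizes, Portnoy *et al.* [10] propose truncating the weights. The closest minimax result we know is due to Ng *et al.* [11]. They study Gaussian mean estimation with unequal batches, privacy constraints and a common contamination level, and express the rate as the best rate of one dyadic group of similar machines. No such formula can hold when $p$ attackers choose their victims. If consecutive sizes differ by a factor of four, each group is a single worker and can be captured. In this example each further attacker also multiplies the optimal error by about four, so a bound that is tight only up to a constant factor in $p$ can be off exponentially.

In this paper we describe the optimal error by one explicit function $\Delta(b)$ of the sizes and a budget $b$.

- If the attackers see all the data, every protocol has error at least of order $\Delta(2p)$ (Theorem 1).
- Under the assumptions of Section II and a sample-size condition, gradient descent with a weighted vote attains this order for symmetric noise, and loses the square root of a logarithm otherwise. It does not need to know $p$ when $d\ge\log m$ (Theorem 2).
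- For Gaussian mean estimation with a hidden trusted set, the budget falls from $2p$ to nearly $p$, and no further (Theorem 3).

It follows that the order $\sqrt{d/n_0}$ in [1, Theorem 1], where $n_0$ is the trusted sample size, is optimal for $p\ge m/2$ against attackers who see all the data. The stronger claim of [1, Theorem 2] cannot hold as stated (Section VI).

The lower bound combines the total variation coupling of [5] with a reflection about a sample mean, an attack noted in [8]. The coupling is spent on the large workers and the reflection on the small ones. The upper bound uses clipped scores as in Huber's robust test [12], weights modeled on the log-odds weights of majority voting [13], and a variant of Lepski's method [14]. Our contribution is to show that the two bounds meet for all sizes, with no slack in $p$.

Section II gives the model and Section III the lower bound. Sections IV and V present and analyze the algorithm. Section VI evaluates $\Delta$ in examples, and Section VII concludes. Most proofs are in the appendices.

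## II. Model

Let $F(\theta)=\mathbb E[f(X,\theta)]$ on $\mathbb R^d$, with minimizer $\theta^*$. The server holds a set $\mathcal S_0$ of $n_0\ge1$ samples. Worker $j$ holds a set $\mathcal S_j$ of $n_j$ samples, where $n_1\ge\dots\ge n_m\ge 1$. All samples are i.i.d., and the server knows the sizes. Write $\bar f^{(j)}$ for the average loss on $\mathcal S_j$, and
$$N_q=n_0+\sum_{j>q}n_j,\qquad N=N_0 .$$
Thus $N_q$ samples remain when the $q$ largest workers are removed.

At iteration $t$ the server broadcasts $\theta_{t-1}$ and receives $g^{(1)},\dots,g^{(m)}$. Outside a set $\mathcal B_t$ of at most $p$ workers, $g^{(j)}=\nabla\bar f^{(j)}(\theta_{t-1})$. The other reports are arbitrary. The attackers know the distribution and the workers' data, and may use them to choose $\mathcal B_t$. We call $\mathcal S_0$ *exposed* if they know it too, which [1] permits, and *hidden* otherwise.

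The letters $c,C$ denote positive universal constants. The upper bound uses three assumptions.

*Assumption 1:* $F$ is $L$-strongly convex and $\nabla F$ is $M$-Lipschitz.

*Assumption 2:* For all unit vectors $u$ and all $|\lambda|\le1/\alpha_1$,
$$\mathbb E\exp(\lambda\langle\nabla f(X,\theta^*),u\rangle)\le e^{\sigma_1^2\lambda^2/2}.$$
We allow $\alpha_1=0$, which is the sub-Gaussian case.

*Assumption 3:* With probability at least $1-\delta'$, for all $0\le j\le m$ and all $\theta$,
$$\|\nabla\bar f^{(j)}(\theta)-\nabla\bar f^{(j)}(\theta^*)-\nabla F(\theta)\|\le\tfrac L8\|\theta-\theta^*\|. \tag{1}$$

The first two assumptions are those of [1]. The third takes the place of the conditions used there to control gradient differences and obtain a contraction. For least squares with a Gaussian design, it follows from covariance concentration [15] once every $n_j\ge C(M/L)^2(d+\log((m+1)/\delta'))$.

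The lower bounds use only the *location model*
$$f(x,\theta)=\tfrac L2\|\theta\|^2-\sigma_1\langle x,\theta\rangle,\qquad X\sim\mathcal N(\mu,I). \tag{2}$$
Here $\theta^*=\sigma_1\mu/L$, and the assumptions hold with $M=L$ and $\alpha_1=\delta'=0$.

Fix a failure probability $\delta$, and put
$$D=d+\log(1/\delta),\qquad \tau(x)=\Pr\{|\mathcal N(0,1)|\le x\}.$$

*Definition 1:* A radius $r\ge0$ is *affordable with budget* $b\ge0$ if some $q\in\{0,\dots,m\}$ satisfies
$$\sum_{j=1}^{q}\tau(r\sqrt{n_j})\le b\qquad\text{and}\qquad r^2N_q\le D. \tag{3}$$
The largest affordable radius is denoted by $\Delta(b)$.

The first condition limits the expected number of large workers that must be altered to conceal a shift of order $r$. The second says that the remaining data cannot locate the mean to accuracy much better than $r$. Directly from the definition:

- Every $r\le\Delta(b)$ is affordable, and $\Delta$ is nondecreasing.
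- $\sqrt{D/N}\le\Delta(b)\le\sqrt{D/n_0}$.
- Multiplying $D$ by $\ell\ge1$ multiplies $\Delta(b)$ by at most $\sqrt\ell$.

## III. Lower Bound

A *protocol* may be randomized, may use any number of rounds, and may ask the workers for anything, including their raw data. Its output is $\hat\theta$.

*Theorem 1:* Consider the location model with $\mathcal S_0$ exposed, $0\le p\le m$ and $0<\delta\le1/10$. For every protocol there are a mean $\mu$ and an attack such that
$$\Pr\Big\{\|\hat\theta-\theta^*\|\ge c\,\frac{\sigma_1}{L}\,\Delta(2p)\Big\}>\delta .$$
The attack replaces the data of at most $p$ workers once, and these workers then follow the protocol.

*Proof:* See Appendix A. ■

The attackers first reflect $\mu$ about the estimate that the server and the small workers would form together. The true and reflected means explain those data equally well, so none of the small workers has to be compromised. The large workers are then made consistent with both means. Each mean can account for $p$ altered workers, which gives the budget $2p$.

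## IV. Algorithm

The server estimates one-dimensional projections of the gradient by a weighted vote and then fits a vector to them. It needs to know $\sigma_1$. Set $\kappa=1$ if $\nabla f(X,\theta^*)$ is known to have the same law as its negative, and $\kappa=\sqrt{\log(eN/n_m)}$ otherwise. Define
$$\psi(z)=\max\{-1,\min\{z,1\}\},\qquad\varphi(x)=\max\{x,x^2\}.$$

Let $b\ge0$ be a budget whose fractional part is at most $1/2$. Put
$$r=2\Delta(b),\qquad x_j=r\sqrt{n_j},\qquad R_b=A\kappa\sigma_1r,$$
where $A$ is a universal constant fixed in Appendix B. For a unit vector $u$, we define an estimate $s_b(u)$ in two cases.

If $x_0^2\ge D/2$, we call the server *self-sufficient* for $b$ and set $s_b(u)=\langle\nabla\bar f^{(0)}(\theta_{t-1}),u\rangle$.

Otherwise, let $q$ be the smallest index with $\sum_{j=1}^q\tau(x_j)>b$. It exists because $r$ is not affordable, so (3) fails at the index $m$. Since (3) also fails at the index $q-1$,
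$$\sum_{j=1}^{q}\tau(x_j)>b,\qquad\sum_{j=q}^{m}x_j^2>D/2. \tag{4}$$
Define
$$w_j=\min\Big\{1,\frac{\varphi(x_j)}{\varphi(x_q)}\Big\},\qquad H_u(s)=\sum_{j=1}^m w_j\,\psi\Big(\frac{\sqrt{n_j}\,(\langle g^{(j)},u\rangle-s)}{2\kappa\sigma_1}\Big). \tag{5}$$
The function $H_u$ is continuous and nonincreasing, and it changes sign. Let $s_b(u)$ be one of its zeros. The $q$ largest workers therefore receive one vote each, and the others receive fractional votes.

Fix a $1/2$-net $\mathcal U$ of the unit sphere with $\mathcal U=-\mathcal U$ and $|\mathcal U|\le2\cdot5^d\le e^{3d}$.

### A. Known p

At iteration $t$ the server takes three steps.

1. Compute $s(u)=s_{2p}(u)$ for all $u\in\mathcal U$.
2. Choose $G\in\arg\min_z\max_{u\in\mathcal U}|\langle z,u\rangle-s(u)|$.
3. Set $\theta_t=\theta_{t-1}-\eta G$.

### B. Unknown p

Use $D=d+\log((m+1)/\delta)$ throughout, and change only the first step. Start from $s(u)=s_0(u)$. For $i=1,\dots,m$ in this order, project $s(u)$ onto the interval $[s_{2i}(u)-R_{2i},\,s_{2i}(u)+R_{2i}]$.

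## V. Convergence Analysis

We show that the uncorrupted vote is won by a margin larger than $b$, except with probability exponentially small in $D$. The first inequality in (4) supplies the margin, and the second supplies the exponent. Throughout, we assume
$$\min\{n_0,n_m\}\ge4A^2(\alpha_1/\sigma_1)^2(D+\kappa^2). \tag{6}$$
This corresponds to the condition in [1, Lemma 2], and it is vacuous for sub-Gaussian noise.

### A. Scenario 1: Exposed Trusted Set

Let $Z_j=\nabla\bar f^{(j)}(\theta^*)$ and
$$V_j(u)=\psi\Big(\frac{\sqrt{n_j}\,(\langle Z_j,u\rangle+R_b)}{2\kappa\sigma_1}\Big).$$

*Lemma 1:* Under Assumption 2 and (6), for $1\le j\le m$ and $0\le\lambda\le24\varphi(x_j)$,
$$\mathbb E\,e^{-\lambda V_j(u)}\le e^{-\lambda\tau(2x_j)}.$$

*Proof:* See Appendix B. ■

Call $u$ *good for* $b$ if $\sum_jw_jV_j(u)>b$. In the self-sufficient case, call it good if $\langle Z_0,u\rangle>-R_b$. Goodness depends only on the uncorrupted data.

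*Lemma 2:* Under Assumption 2 and (6), each fixed unit vector is good for $b$ with probability at least $1-e^{-3D}$.

*Proof:* See Appendix C. ■

*Theorem 2:* Suppose Assumptions 1–3 and (6) hold, and let $0<\eta\le1/M$. Run either algorithm of Section IV with its value of $D$. With probability at least $1-\delta-\delta'$, for every attack with $\max_t|\mathcal B_t|\le p$ and every $t$,
$$\|\theta_t-\theta^*\|\le\Big(1-\frac{\eta L}2\Big)^t\|\theta_0-\theta^*\|+C\kappa\,\frac{\sigma_1}L\,\Delta(2p).$$

*Proof:* See Appendix D. ■

For symmetric noise and $\delta\le1/10$, Theorems 1 and 2 match up to a universal constant. In particular, the minimax error of the location model has order $\sigma_1\Delta(2p)/L$ for all $d,p,n_0,\dots,n_m$. Raw data are no more useful than gradients, and a changing set of attackers is no more harmful than a fixed one. Not knowing $p$ costs at most a factor of order $\sqrt{1+\log(m+1)/d}$.

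### B. Scenario 2: Hidden Trusted Set

A hidden set cannot be used in the reflection, so it can choose among a few candidate means. Consider the location model with $L=\sigma_1=1$ and $\delta=1/10$. Let $E_{\rm hid}$ be the infimum of the errors that some protocol guarantees with probability $9/10$, for every $\mu$ and every attack by $p$ workers.

*Theorem 3:* For $1\le p\le m$ and $0<\epsilon\le1$,
$$c\big[\Delta(p)+\Gamma\big]\le E_{\rm hid}\le C_\epsilon\big[\Delta((1+\epsilon)p)+\Gamma\big],$$
where $\Gamma=\min\{\Delta(2p),n_0^{-1/2}\}$ and $C_\epsilon$ depends only on $\epsilon$.

*Proof:* See Appendix E. ■

Unlike the exposed case, this result has slack in $p$. Its two sides match whenever $\Delta((1+\epsilon)p)=O(\Delta(p))$ for a fixed $\epsilon$.

## VI. Examples

The next bounds make $\Delta$ easy to evaluate.

*Proposition 1:* For integers $Q\ge b\ge1$,
$$\frac D{N_b}\le\Delta(b)^2\le\frac{D+3b^2/Q}{N_Q}.$$

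*Proof:* See Appendix F. ■

### A. Fewer Attackers Than Dimensions

Let $1\le p\le D$. Taking $Q=b=2p$ gives, for all sizes,
$$D/N_{2p}\le\Delta(2p)^2\le7D/N_{2p}.$$
The attack therefore costs the $2p$ largest datasets. For $n_j=4^{m-j}n_0$ and $2p\le m$, this gives $\Delta(2p)\asymp4^p2^{-m}\sqrt{D/n_0}$, the example of Section I.

Secrecy can matter even with an honest majority. Suppose $2p$ workers hold $n\ge n_0$ samples each and the others hold $n_0$, where $p\le d$ is even and $m\ge4p$. For $L=\sigma_1=1$ and $\delta=1/10$, the exposed error has order $\sqrt{d/(mn_0)}$ however large $n$ is. By Theorem 3 with $\epsilon=1/2$, the hidden error is $O(\sqrt{d/(pn)}+n_0^{-1/2})$.

### B. More Attackers Than Dimensions

Let $p\ge1$ and $Q=\lceil2p+p^2/D\rceil$. Proposition 1 gives $\Delta(2p)^2\le13D/N_Q$, so the attack never costs more than the $Q$ largest datasets. It can cost that much.

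*Proposition 2:* Suppose $\nu j^{-a}\le n_j\le2\nu j^{-a}$ for $1\le j\le m$, with $1<a<2$ and $m\ge2Q$. Up to constants depending only on $a$,
$$\Delta(2p)^2\asymp\frac D{N_Q}\asymp\frac{D}{n_0+\nu\,(p+p^2/D)^{1-a}} .$$

*Proof:* See Appendix F. ■

When $p>D$ and $n_0$ is negligible, $\Delta(2p)$ thus has order $p^{a-1}D^{1-a/2}/\sqrt\nu$.

### C. Equal Sizes

Let $n_1=\dots=n_m=n\ge n_0$. For $1\le p\le m/4$ we recover the familiar rate
$$\Delta(2p)\asymp\sqrt{D/(mn)}+p/(m\sqrt n).$$
For the upper bound, take $Q=\lceil m/2\rceil$ in Proposition 1. For the lower bound, take $q=0$ and $q=m$ in (3).

For $p\ge m/2$ we have $\Delta(2p)=\sqrt{D/n_0}$, and even with a hidden set the error is at least of order $n_0^{-1/2}$. In contrast, for $p<m$ the error floor claimed in [1, Theorem 2] tends to zero as $n\to\infty$ with $n_0$ fixed.

The failure of that claim can also be seen directly. Take $L=\sigma_1=1$ in (2), and let $\bar X_0$ be the trusted mean. The filter of [1] with tolerance $\xi<1$ accepts only reports within $\xi\|\theta-\bar X_0\|$ of $\theta-\bar X_0$. For $\eta\le1$, each step then multiplies $\|\theta-\bar X_0\|$ by at most $1-\eta(1-\xi)$. The iterates converge to $\bar X_0$ whatever the workers send.

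## VII. Conclusion

Against attackers who see all the data, the function $\Delta(2p)$ determines the optimal error for arbitrary dataset sizes, up to a constant under our assumptions with symmetric noise. We have not given a polynomial-time rule, determined the exact logarithmic factor for asymmetric noise, or removed the slack in $p$ for a hidden trusted set.

## Appendix A: Proof of Theorem 1

By scaling, take $L=\sigma_1=1$, so that $\theta^*=\mu$. We use three facts.

**(F1)** If $Y$ is a sum of independent Bernoulli variables and $\mathbb EY\le b$ for an integer $b$, then $\Pr\{Y\le b\}\ge1/2$. An integer mean of such a sum is a median [16], and the general case follows by increasing the success probabilities.

**(F2)** The laws of $n$ samples from $\mathcal N(\mu,I)$ and from $\mathcal N(\mu',I)$ have total variation distance $\tau(\sqrt n\|\mu-\mu'\|/2)$. The usual maximal coupling makes the two datasets differ with exactly this probability, and it is symmetric in the two laws.

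**(F3)** For $\delta\le1/10$ and a universal $c_0>0$,
$$\Pr\{\chi_d^2>5D\}\le\delta/2,\qquad\Pr\{\chi^2_d\ge c_0D\}\ge5\delta .$$
The first bound follows from $\Pr\{\chi_d^2\ge2d+3t\}\le e^{-t}$ [17]. For the second, if $d\ge\log(1/\delta)$, use $\Pr\{\chi_d^2\le yd\}\le(ey)^{d/2}$. Otherwise, keep one coordinate and use the Gaussian tail bound $1-\tau(x)\ge0.6e^{-x^2}$.

*Reflection.* Let $r=\Delta(2p)$, let $q$ satisfy (3), and put $\Lambda=5D/r^2>N_q$. Draw $\mu\sim\mathcal N(0,I/(\Lambda-N_q))$.

Let $W$ denote the $N_q$ samples of the server and of the workers $j>q$. Given $W$, the law of $\mu$ is $\mathcal N(\bar\mu,I/\Lambda)$, where $\bar\mu$ is a function of $W$. Write
$$\mu=\bar\mu+\zeta,\qquad\mu'=\bar\mu-\zeta .$$
Then $\zeta\sim\mathcal N(0,I/\Lambda)$ is independent of $W$. Hence $(W,\mu,\mu')$ and $(W,\mu',\mu)$ have the same law. By (F3), the event
$$\mathcal F=\big\{r\sqrt{c_0/5}\le\|\zeta\|\le r\big\}$$
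has probability at least $4.5\delta$.

*Coupling.* Given $(W,\mu,\mu')$, and independently for each $1\le j\le q$, couple $\mathcal S_j$ maximally with a dataset $\mathcal S_j'$ of mean $\mu'$. Let $\mathcal J=\{j:\mathcal S_j\ne\mathcal S'_j\}$. On $\mathcal F$, (F2) and (3) bound the conditional mean of $|\mathcal J|$ by $2p$. By (F1), the event $\mathcal G=\mathcal F\cap\{|\mathcal J|\le2p\}$ has probability at least $2.25\delta$.

On $\mathcal G$, choose uniformly an ordered partition $(\mathcal B,\mathcal B')$ of $\mathcal J$ into two sets of size at most $p$. The attackers compromise $\mathcal B$ and replace $\mathcal S_j$ by $\mathcal S_j'$ there. Outside $\mathcal G$ they do nothing. They can sample all of these variables conditionally on $\mu$ and the true data.

*Symmetry.* Exchanging primed and unprimed variables preserves the joint law and the event $\mathcal G$. On $\mathcal G$ it also preserves the data on which the protocol runs. These data are $\mathcal S'_j$ on $\mathcal B$, $\mathcal S_j$ on $\mathcal B'$, and the common data elsewhere.

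The output is at distance at least $\|\zeta\|$ from one of $\mu$ and $\mu'$. By the symmetry,
$$\Pr\{\mathcal G,\ \|\hat\theta-\mu\|\ge\|\zeta\|\}\ge\tfrac12\Pr\{\mathcal G\}>\delta .$$
On $\mathcal G$ we have $\|\zeta\|\ge r\sqrt{c_0/5}$. The inequality holds on average over $\mu$, so it holds for some $\mu$.

## Appendix B: Proof of Lemma 1

Write $x=x_j$ and $Y=\sqrt{n_j}\langle Z_j,u\rangle/\sigma_1$. Assumption 2 gives
$$\mathbb Ee^{vY}\le e^{v^2/2}\quad\text{for }|v|\le\sqrt{n_j}\,\sigma_1/\alpha_1. \tag{7}$$
In particular, $\mathbb EY=0$ and $\mathbb EY^2\le1$. Since $r\le2\sqrt{D/n_0}$, condition (6) allows every $|v|\le\max\{\kappa,Ax\}$ in (7). The vote is $V=\psi((Y/\kappa+Ax)/2)$.

*Case 1: $x\le1/120$.* Let $h(t)=\mathbb E\,\psi((Y/\kappa+t)/2)$. We claim that $h(0)\ge-x$. For symmetric noise, $h(0)=0$. Otherwise, using $y_+\le e^{\kappa y}/\kappa$ and (7),
$$|h(0)|\le\frac{\mathbb E(|Y|-2\kappa)_+}{2\kappa}\le\frac{e^{\kappa^2/2-2\kappa^2}}{\kappa^2}\le\frac{n_m}N\le x .$$
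The last step uses $r\ge N^{-1/2}$.

The function $h$ is nondecreasing and Lipschitz. For almost every $t\in[0,1/2]$, Chebyshev's inequality gives
$$h'(t)\ge\tfrac12\Pr\{|Y|<3/2\}\ge\tfrac14 .$$
For $A\ge60$ it follows that $\mathbb EV\ge h(60x)\ge14x$. Since $\lambda\le24x$ and $\tau(2x)\le2x$, Hoeffding's lemma gives
$$\log\mathbb Ee^{-\lambda V}\le-14\lambda x+\lambda^2/2\le-\lambda\tau(2x).$$

*Case 2: $x>1/120$.* For $A\ge480$, the event $V<1$ implies $Y<-Ax/2$. By (7), it has probability at most $e^{-A^2x^2/8}$. Therefore
$$\mathbb Ee^{-\lambda V}\le e^{-\lambda}\big(1+(e^{2\lambda}-1)e^{-A^2x^2/8}\big)\le\exp\big(-\lambda+2\lambda e^{2\lambda-A^2x^2/8}\big).$$
Here $\lambda\le2880x^2$, and $x$ is bounded below. A large universal $A$ thus ensures
$$2e^{2\lambda-A^2x^2/8}\le0.6e^{-4x^2}\le1-\tau(2x),$$
which gives the lemma.

## Appendix C: Proof of Lemma 2

In the self-sufficient case, apply (7) with $j=0$ and $v=-Ax_0$, which (6) allows. The failure probability is at most $e^{-A^2x_0^2/2}\le e^{-3D}$.

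In the other case, we first show
$$\sum_{j=1}^q\tau(2x_j)-b\ge\tfrac14\min\{1,x_q\}. \tag{8}$$

Suppose $x_q\le1$. The ratio $(\tau(2x)-\tau(x))/x$ is decreasing in $x$ and exceeds $1/4$ at $x=1$. Together with (4), this gives (8).

Suppose $x_q>1$. For $x\ge1$,
$$1-\tau(2x)\le e^{-3x^2/2}(1-\tau(x))\le\tfrac12(1-\tau(x)).$$
Summing over $j\le q$ and using (4) shows that the left side of (8) is at least $(q-b)/2$. The integer $q$ exceeds $b$, and the fractional part of $b$ is at most $1/2$. Hence $q-b\ge1/2$, and (8) follows.

Now take $\lambda=24\varphi(x_q)$. Then $\lambda w_j\le24\varphi(x_j)$ for all $j$, with equality for $j\ge q$. By independence and Lemma 1,
$$\Pr\Big\{\sum_jw_jV_j(u)\le b\Big\}\le\exp\Big(-\lambda\Big[\sum_jw_j\tau(2x_j)-b\Big]\Big).$$
We have $\tau(2x)\ge\frac14\min\{1,x\}$ and $\varphi(x)\min\{1,x\}=x^2$. By (8) and (4),
$$\lambda\Big[\sum_jw_j\tau(2x_j)-b\Big]\ge6\sum_{j=q}^mx_j^2\ge3D .$$

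## Appendix D: Proof of Theorem 2

By Lemma 2 and a union bound, with probability at least $1-\delta$ every $u\in\mathcal U$ is good for every budget that the algorithm uses. Assume this event and (1). Fix an iteration and write
$$\theta=\theta_{t-1},\qquad\beta=\tfrac L8\|\theta-\theta^*\|,\qquad z_u=\langle\nabla F(\theta),u\rangle .$$
Every uncorrupted gradient is within $\beta$ of $\nabla F(\theta)+Z_j$.

We claim that every budget $b\ge2p$ in use satisfies
$$|s_b(u)-z_u|\le R_b+\beta. \tag{9}$$
In the self-sufficient case, this follows from the goodness of $u$ and $-u$.

In the other case, goodness and the monotonicity of $\psi$ show that $H_u(z_u-R_b-\beta)$ would exceed $b$ if all reports were honest. Each attacker changes this sum by at most $2$, so the observed sum is positive. The same argument for $-u$ gives $H_u(z_u+R_b+\beta)<0$. Every zero of $H_u$ lies between these two points, which proves (9).

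Consider the algorithm for unknown $p$. After projection number $p$, (9) gives
$$|s(u)-z_u|\le2R_{2p}+\beta. \tag{10}$$
By (9), each later interval contains a point within $\beta$ of $z_u$. The projection lies between the current value and that point, so (10) is preserved. For known $p$, (10) follows at once from (9).

The definition of $G$ now gives $|\langle G-\nabla F(\theta),u\rangle|\le4R_{2p}+2\beta$ on $\mathcal U$. As $\mathcal U$ is a $1/2$-net,
$$\|G-\nabla F(\theta)\|\le8R_{2p}+\tfrac L2\|\theta-\theta^*\|.$$
For $\eta\le1/M$, an exact gradient step multiplies the distance to $\theta^*$ by at most $1-\eta L$. Hence
$$\|\theta_t-\theta^*\|\le(1-\eta L/2)\|\theta_{t-1}-\theta^*\|+8\eta R_{2p}.$$
Iterating and substituting $R_{2p}=2A\kappa\sigma_1\Delta(2p)$ proves the theorem.

## Appendix E: Proof of Theorem 3

*Lower bound of order $\Gamma$.* Repeat Appendix A with $r=\min\{\Delta(2p),0.1n_0^{-1/2}\}$. Leave the server's samples out of $W$, and add $n_0$ to the prior precision so that the posterior precision remains $\Lambda$. The attack then makes no use of $\mathcal S_0$.

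For the analysis only, couple $\mathcal S_0$ maximally with a dataset $\mathcal S_0'$ of mean $\mu'$, and add the condition $\mathcal S_0=\mathcal S_0'$ to the event $\mathcal G$. On $\mathcal F$ this condition has conditional probability at least $1-\tau(0.1)\ge0.9$. The symmetry argument gives an error of order $r$ with probability at least $0.9\cdot1.125\,\delta>\delta$.

*Lower bound of order $\Delta(p)$.* Let $r=\Delta(p)$, let $q$ satisfy (3), and draw $\mu\sim\mathcal N(0,r^2I/(5D))$. By (F3), $\|\mu\|\le r$ with probability at least $0.95$.

For each $1\le j\le q$, couple $\mathcal S_j$ maximally with a dataset $\mathcal S'_j$ of mean zero. If at most $p$ pairs differ, the attackers substitute the primed datasets. By (F1) and (F2), this happens with probability at least $0.475$.

Consider the experiment in which the substitution is always made. The primed data are independent of $\mu$ and of the remaining $N_q$ samples. The posterior of $\mu$ is therefore Gaussian with precision at most $6D/r^2$. Among balls of a given radius, the centered one has the largest Gaussian mass, so
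$$\Pr\{\|\hat\theta-\mu\|\le cr\}\le\Pr\{\chi_d^2\le6c^2D\}\le0.1$$
for small $c$, because $D\le4d$. Under the actual attack, the error thus exceeds $cr$ with probability at least $0.375$.

*Upper bound.* Theorem 2 gives error $C\Delta(2p)$. It therefore suffices to attain $C_\epsilon[\Delta((1+\epsilon)p)+n_0^{-1/2}]$.

Take $b=\lfloor(1+\epsilon)p\rfloor$ if $\epsilon p\ge1$, and $b=p+\epsilon p/2$ otherwise. The fractional part of $b$ is at most $1/2$, and $\epsilon p/2\le b-p\le\epsilon p$. Let $K=\lceil b/(b-p)\rceil$, so that $2\le K\le2+2/\epsilon$.

Use the construction of Section IV with $D$ replaced by $D\log(3K^2)$. Then $R=R_b\le C_\epsilon\Delta((1+\epsilon)p)$. If the server is self-sufficient, (F3) shows that its own mean has error at most $CR$ with probability $0.95$, and we are done.

Otherwise, query $\theta=0$ once and negate the reports, so that honest workers supply their sample means. Form $H_u$ from these vectors. Let $\mathcal U'$ be a symmetric $K^{-2}$-net of the unit sphere, of size at most $2(3K^2)^d$. By Lemma 2, all its elements are good with probability at least $0.95$.

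Let $\Phi_u$ be the set of real $s$ satisfying
$$H_u(s-R)>b-2p,\qquad H_u(s+R)<2p-b,$$
$$H_u(s-R)-H_u(s+R)>2(b-p).$$
Let $\Phi=\{z:\langle z,u\rangle\in\Phi_u\text{ for all }u\in\mathcal U'\}$. On the good event $\mu\in\Phi$, because each worker contributes a value in $[-1,1]$ to $H_u$ and a value in $[0,2]$ to the difference.

No $\Phi_u$ contains points $s_1<\dots<s_K$ with gaps of at least $2R$. Otherwise monotonicity would give
$$2(K-2)(b-p)\le H_u(s_1+R)-H_u(s_K-R)<2(2p-b).$$
This says $K(b-p)<b$, contrary to the choice of $K$.

Next, $\Phi$ contains no $K$ points at mutual distances of at least $2K^2R$. Suppose it does, and let $v_i$ be their $\binom K2$ normalized differences. Following Bang [18], choose signs that maximize the norm of $y=\sum_i\pm v_i$. Flipping one sign shows that $|\langle y,v_i\rangle|\ge1$ for each $i$, while $\|y\|\le K^2/2$. The point $u\in\mathcal U'$ nearest to $y/\|y\|$ then has $|\langle u,v_i\rangle|\ge K^{-2}$ for all $i$. Projecting on $u$ contradicts the previous paragraph.

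A maximal $2K^2R$-separated subset of $\Phi$ thus has fewer than $K$ points. On the good event, one of them, $z^*$, is within $2K^2R$ of $\mu$. Output the point $\hat z$ of this subset nearest to the trusted mean $\bar X_0$. If $\hat z\ne z^*$, let $v$ be the unit vector from $z^*$ to $\hat z$. Then $\|\hat z-z^*\|\le2\langle\bar X_0-z^*,v\rangle$, so
$$\|\hat z-\mu\|\le6K^2R+2\langle\bar X_0-\mu,v\rangle .$$
There are fewer than $K^2$ possible directions $v$. They are independent of $\bar X_0$ because $\mathcal S_0$ is hidden. With probability at least $0.95$, all the corresponding inner products are at most $\sqrt{2\log(20K^2)/n_0}$. This proves the upper bound.

## Appendix F: Proofs of Propositions 1 and 2

*Proposition 1.* The lower bound follows by taking $q=\min\{b,m\}$ in (3).

For the upper bound, let $(r,q)$ satisfy (3), and put $y_j=r\sqrt{n_j}$. For $Q<j\le q$, the ordering of the sizes gives $j\tau(y_j)\le b$. Comparing a square with its inscribed disc gives $\tau(y)^2\ge1-e^{-y^2/2}$. Hence $y_j^2\le-2\log(1-b^2/j^2)$, and
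$$\sum_{Q<j\le q}y_j^2\le-2\int_Q^\infty\log\Big(1-\frac{b^2}{t^2}\Big)dt\le\frac{2b^2}Q\sum_{i\ge1}\frac1{i(2i-1)}\le\frac{3b^2}Q .$$
Therefore $r^2N_Q\le r^2N_q+3b^2/Q\le D+3b^2/Q$.

*Proposition 2.* Since $m\ge2Q$,
$$n_0+\tfrac14\nu Q^{1-a}\le N_Q\le n_0+\tfrac2{a-1}\nu Q^{1-a}.$$
This gives the second comparison. The bound $\Delta(2p)^2\le13D/N_Q$ follows from Proposition 1, so only the lower bound on $\Delta(2p)$ remains.

If $p\le D$, then $Q\le3p$. Thus $N_{2p}$ is within a factor depending only on $a$ of $N_Q$, and Proposition 1 applies.

If $p>D$, then $Q\le4p^2/D$. Take $q=Q$ and $r=\frac{2-a}6\sqrt{D/N_Q}$. Then $r^2N_Q\le D$, and $\tau(x)\le x$ gives
$$\sum_{j=1}^Q\tau(r\sqrt{n_j})\le\frac{r\sqrt{2\nu}\,Q^{1-a/2}}{1-a/2}\le\sqrt{DQ}\le2p .$$
So $r$ is affordable with budget $2p$.

## References

[1] X. Cao and L. Lai, "Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers," *IEEE Trans. Signal Process.*, vol. 67, 2019.

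[2] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Byzantine-tolerant machine learning," arXiv:1703.02757.

[4] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," in *Proc. ICML*, 2018.

[5] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, 2018.

[6] T. Peng and M. Neykov, "Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints," arXiv:2610.36283.

[7] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

[8] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, and P. Zhao, "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

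[9] S. Chaudhuri, J. Li, and T. A. Courtade, "Robust estimation under heterogeneous corruption rates," arXiv:2508.15051.

[10] A. Portnoy, Y. Tirosh, and D. Hendler, "Towards federated learning with Byzantine-robust client weighting," *Appl. Sci.*, vol. 12, 2022.

[11] J. K. C. Ng, T. B. Berrett, and Y. Yu, "Federated differential privacy with batch contamination," arXiv:2611.23551.

[12] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, 1965.

[13] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *Int. Econ. Rev.*, vol. 23, 1982.

[14] O. V. Lepskii, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[16] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Ann. Math. Statist.*, vol. 39, 1968.

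[17] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[18] T. Bang, "A solution of the 'plank problem'," *Proc. Amer. Math. Soc.*, vol. 2, 1951.
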